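# On falsifying invalid doubly robust confidence intervals infinitely often

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Mukherjee and Robins proposed assumption-free tests of the hypothesis that the bias of a doubly robust machine learning estimator is at most $\delta$ standard errors. They noted two limitations: no such test is consistent, and for parameters like the average treatment effect the hypothesis cannot be tested directly. We ask whether, at one fixed law, an analyst can keep reporting invalid intervals as data accumulate and yet escape falsification.

Suppose the sample is split in halves. For the expected conditional variance, we give a test that with high probability never rejects a valid interval. It rejects infinitely often whenever the limit superior of the bias, in standard errors, exceeds $(2+\sqrt2)\delta$. No smoothness, sparsity or consistency is assumed. For the expected conditional covariance and the average treatment effect, the threshold is $(3+2\sqrt2)\delta$ and up to half of the rejections may be false. Both thresholds and the fraction $1/2$ are optimal. If all sufficiently late intervals are invalid, a randomized test attains the threshold $\delta$ for all three parameters while avoiding false rejections.

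The error guarantees need no assumptions. For the last two parameters, power requires that the bias vanish in the limit, and in one result that the fits converge at a logarithmic rate. We give no uniform bound on the time to the first rejection.

## 1. Introduction and motivation

A doubly robust machine learning (DRML) estimator $\hat\psi_1$ is usually reported with a Wald interval (Chernozhukov et al., 2018). The interval undercovers unless the bias is small relative to the standard error. Liu, Mukherjee and Robins (2020), henceforth LMR, asked whether a skeptic who assumes neither smoothness nor sparsity can detect this failure. Their tests estimate the part of the bias that lies in the span of $k$ basis functions.

LMR attach two limitations to this program, and both remain in its later development (Liu, Mukherjee and Robins, 2024, 2026). First, no test has power against all alternatives. Second, direct falsification is confined to their *monotone bias class*, which contains the expected conditional variance. For the expected conditional covariance and the average treatment effect (ATE), an unseen part of the bias may cancel the part that is estimated. One must then either assume this away, by a condition they call faithfulness, or test a Cauchy–Schwarz bound in place of the bias.

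Both limitations rest on the argument of Robins and Ritov (1997), which hides bias at a resolution too fine for the sample at hand. That argument treats one sample size at a time. The analyst's claim that the bias is $o(n^{-1/2})$ concerns all sample sizes under one law. This suggests the following question.

> *Fix the law and the analyst's algorithm, and let an interval be reported at every sample size. If these intervals keep failing, can a skeptic keep rejecting them at the time they are reported?*

For LMR's test with a fixed basis the answer is no (Remark 3.3). We show that it becomes yes if fits at different training sizes are compared. Bias that eventually disappears must be removed by the algorithm at some stage. The skeptic holds the estimation sample as well as the training sample, and so can see the removal in advance.

Table 1 gives the results for an equal split. There $\Delta_m$ is the absolute bias divided by the standard error at training size $m$.

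**Table 1.** Failures that are rejected infinitely often. The third column holds with probability at least $1-\alpha^\dagger$, for every law and algorithm.

| Parameter | Failure | False rejections | Needed for power |
|---|---|---|---|
| variance | $\limsup\Delta_m>(2+\sqrt2)\delta$ | none | nondegenerate score; algorithm in a countable library |
| covariance, ATE | $\limsup\Delta_m>(3+2\sqrt2)\delta$ | at most one in each pair | Condition L |
| all three | $\Delta_m>\delta$ for all large $m$ | none | bias tends to zero along a subsequence |

The first two rows are sharp. With a smaller constant, any skeptic who keeps rejecting can be made wrong almost every time. In the second row, no larger constant permits a false fraction below $1/2$.

**Organization of the paper.** Sections 1.1–1.3 give the setting, the main theorem and related work. Section 2 describes what a refit reveals about the bias. Section 3 treats the variance, and Section 4 the covariance and the ATE. Section 5 proves optimality, with one lemma deferred to the Appendix. Section 6 lists open problems.

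### 1.1. Parameters of interest and the sequence of reports

Let $O_i=(Y_i,A_i,X_i)$, $i\ge1$, be i.i.d. with law $P_\theta$, where $Y$ and $A$ are binary and $X\in[0,1]^d$. The law of $X$ is arbitrary and unknown. Write $p=E[A\mid X]$, $b=E[Y\mid X]$ and $b_a=E[Y\mid A=a,X]$. The three parameters and their DRML scores are
$$
\begin{aligned}
\psi&=E[\mathrm{var}(A\mid X)], &\varphi&=(A-\hat p)^2,\\
\psi&=E[\mathrm{cov}(A,Y\mid X)], &\varphi&=(A-\hat p)(Y-\hat b),\\
\psi&=E[b_1-b_0], &\varphi&=\hat b_1-\hat b_0+\frac{A(Y-\hat b_1)}{\hat p}-\frac{(1-A)(Y-\hat b_0)}{1-\hat p}.
\end{aligned}
$$
Fits take values in $[0,1]$. For the ATE we require $0<p<1$, and $\hat p$ is truncated away from $0$ and $1$. Thus $|\varphi|\le M$ for a known $M$.

A *learner* is any sequence of measurable rules that computes the fits from $O_1,\dots,O_m$, for each $m$. Random seeds are regarded as fixed. Let $\varphi_m$ be the resulting score. The symbols $Pf$, $\|f\|$ and $\mathrm{sd}(f)$ denote the mean, $L_2$ norm and standard deviation under $P_\theta$, with fitted functions held fixed.

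Fix $\kappa>1$, and put
$$N_m=\lceil\kappa m\rceil,\qquad n_m=N_m-m,\qquad r=\kappa^{-1/2}.$$
LMR use $\kappa=2$. *Report $m$* is the Wald interval centered at $\hat\psi_1=n_m^{-1}\sum_{m<i\le N_m}\varphi_m(O_i)$. Conditional on its training sample, its bias and standard error are
$$\mathsf{Bias}_m=P\varphi_m-\psi,\qquad \mathsf{se}_m=\sigma_m/\sqrt{n_m},\qquad\text{where }\sigma_m=\mathrm{sd}(\varphi_m).$$

Set $\Delta_m=|\mathsf{Bias}_m|/\mathsf{se}_m$, with $0/0=0$. Under the normal approximation, the conditional coverage is $\Phi(z_{\alpha/2}-\Delta_m)-\Phi(-z_{\alpha/2}-\Delta_m)$. Given $\delta>0$, we call report $m$ *valid* if $\Delta_m\le\delta$. This is LMR's null hypothesis $\mathsf H_0(\delta)$, with the boundary included.

### 1.2. Skeptics and the main result

**Definition 1.1.** A *skeptic* decides whether to reject report $m$ using $O_1,\dots,O_{N_m}$ and independent randomization. The rule may depend on the learner. A rejection is *false* if the report is valid.

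Let $\mathcal I$ be the event that there are infinitely many rejections. Let $\mathsf{FDP}_k$ be the proportion of false rejections among the first $k$.

- The skeptic has *error rate at most $\phi$* if, under every law, $\limsup_k\mathsf{FDP}_k\le\phi$ almost surely on $\mathcal I$.
- The skeptic is *$C$-complete* at a law if $\mathcal I$ holds almost surely on $\{\limsup_m\Delta_m>C\delta\}$.

If $\phi<1$, an analyst whose reports are eventually valid is rejected only finitely often.

For the variance, let $\sigma(\theta)=\mathrm{sd}\{(A-p)^2\}$. For the other two parameters we use the following condition, for power only.

**Condition L.** There is a function $\varphi_*$ with $P\varphi_*=\psi$ and $\mathrm{sd}(\varphi_*)>0$ such that $\|\varphi_m-\varphi_*\|\log m\to0$ almost surely.

By double robustness, this holds if the fits converge at rate $o(1/\log m)$, either the propensity limit or the outcome limits are correct, and the limiting score is nondegenerate.

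**Theorem 1.2.** *Let $C\ge1$ and $0\le\phi<1$.*

1. *Consider the expected conditional variance. Every learner admits a skeptic with error rate at most $\phi$ that is $C$-complete at all laws with $\sigma(\theta)>0$ if and only if*
$$C\ge\frac1{1-r}.$$
2. *Consider the expected conditional covariance or the ATE. Every learner admits a skeptic with error rate at most $\phi$ that is $C$-complete at all laws satisfying Condition L if and only if*
$$C\ge\frac{1+r}{1-r}\qquad\text{and}\qquad\phi\ge\frac12.$$

This follows from Theorems 3.1, 4.4 and 5.1. For $\kappa=2$ the constants are those of Table 1. If only a fraction $1/K$ of the data is withheld from training, they grow like $2K$ and $4K$.

### 1.3. Connections to related literatures

The closest proposal is that of Kennedy, Balakrishnan and Wasserman (2020, Section 7), who suggest learning LMR's basis functions from an auxiliary sample. Our variance test is of this kind. The new point is that the analyst's own learner, given more data, yields a guarantee at every law, and that no skeptic has a better one.

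Comparing estimates at two sample sizes to detect bias goes back to Quenouille (1949); see also the subsampling theory of Politis and Romano (1994). Summing differences over geometric scales is the device behind Bernstein's inverse theorems in approximation theory. It is related to Lepski's (1990) method and to the polished tail condition of Szabó, van der Vaart and van Zanten (2015). Guarantees along a sample path at a fixed law follow the tradition of Robbins (1970) and Dembo and Peres (1994).

Our lower bounds refine the hiding argument of Robins and Ritov (1997) and Ritov et al. (2014). Sharp constants require a signal that becomes learnable almost as soon as it becomes detectable. We obtain one from random coding (Shannon, 1948) and soft covering (Wyner, 1975; Han and Verdú, 1993).

## 2. What a refit reveals about the bias

When report $m$ appears, the skeptic sets aside the last $h_m=\lceil m/\log m\rceil$ observations and refits on the first $m^+=N_m-h_m$. Then $m^+\le\kappa m$ and $m^+/m\to\kappa$.

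Testing starts at an $m_0\ge3$ such that $m^+\ge(1+\kappa)m/2$ for all $m\ge m_0$. Define $m_{(0)}=m$ and $m_{(j+1)}=m_{(j)}^+$. Comparison with geometric series gives
$$\sum_{j\ge0}m_{(j)}^{-1/2}=\frac{1+o(1)}{1-r}\,m^{-1/2}.\tag{2.1}$$

Let $\mathbb P_mf$ and $\hat s_m(f)$ be the sample mean and sample standard deviation of $f$ on the $h_m$ reserved observations. For a level $\alpha^\dagger\in(0,1)$, put
$$x_m=\log(10m^3/\alpha^\dagger),\qquad \zeta_m=(x_m/h_m)^{1/2}=O(m^{-1/2}\log m),$$
$$\bar s_m(f)=\hat s_m(f)+8M\zeta_m,\qquad \mathrm{rad}_m(f)=\sqrt2\,\bar s_m(f)\zeta_m+3M\zeta_m^2.$$

**Lemma 2.1.** *Condition on $O_1,\dots,O_{m^+}$.*

1. *If $|f|\le2M$, then with probability at least $1-4e^{-x_m}$,*
$$\mathrm{sd}(f)\le\bar s_m(f)\le\mathrm{sd}(f)+16M\zeta_m,\qquad|\mathbb P_mf-Pf|\le\mathrm{rad}_m(f).\tag{2.2}$$
2. *For a $[0,1]$-valued function $g$ of $X$, put $f_g=(A-\hat p_m)^2-(A-g)^2$, $B=\|\hat p_m-p\|^2$ and $B_g=\|g-p\|^2$. For $0<\lambda\le1$, with probability at least $1-2e^{-x_m}$,*
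$$|\mathbb P_mf_g-(B-B_g)|\le8\lambda(B+B_g)+\zeta_m^2/\lambda.\tag{2.3}$$

*Proof.* Consider $h\ge2$ i.i.d. variables with values in an interval of length $c$. By Maurer and Pontil (2009, Theorem 10), their sample standard deviation, with divisor $h-1$, is within $c\{2x/(h-1)\}^{1/2}$ of the true one with probability at least $1-2e^{-x}$. Taking $c=4M$ gives the first part of (2.2).

Bernstein's inequality bounds $|\mathbb P_mf-Pf|$ by $\sqrt2\,\mathrm{sd}(f)\zeta_m+\frac83M\zeta_m^2$, with the same probability. This gives the second part.

For (2.3), write $f_g=(g-\hat p_m)(2A-\hat p_m-g)$. Then $|f_g|\le1$, $Pf_g=B-B_g$ and $Pf_g^2\le8(B+B_g)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$Pe^{\pm\lambda f_g}\le\exp\{\pm\lambda(B-B_g)+8\lambda^2(B+B_g)\}.$$
Apply Markov's inequality to the product over the reserved observations. ∎

Let $\mathcal E_m$ be the event that (2.2) holds for $\varphi_l$ and $\varphi_l-\varphi_m$, for all $l\in\{m_0,\dots,m\}\cup\{m^+\}$. In Section 3 it also includes (2.3) for the $m$ functions $g$ and the value of $\lambda$ used there. A union bound gives $\Pr(\mathcal E_m^c)\le10me^{-x_m}=\alpha^\dagger/m^2$. Hence
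$$\Pr\Big(\bigcap_{m\ge m_0}\mathcal E_m\Big)\ge1-\frac{\alpha^\dagger}2,\quad\text{and almost surely $\mathcal E_m$ holds for all large $m$.}\tag{2.4}$$

Finally, put $\overline{\mathsf{se}}_{l\mid m}=\bar s_m(\varphi_l)/\sqrt{n_l}$. On $\mathcal E_m$ this is at least $\mathsf{se}_l$, and it equals $\{\sigma_l+O(\zeta_m)\}/\sqrt{n_l}$.

## 3. A test for the expected conditional variance

Here $\mathsf{Bias}_m=\|\hat p_m-p\|^2$. Any improvement on the prediction error of $\hat p_m$ is therefore a lower bound on the bias.

Fix a *library*, that is, a countable list of learners. We require it to contain, as learners that ignore the data, all dyadic step functions with rational values in $[0,1]$. These are dense among $[0,1]$-valued functions in $L_2$, for every law of $X$.

At report $m$, let $g_1,\dots,g_m$ be the first $m$ library members trained on $O_1,\dots,O_{m^+}$. With $\lambda_m=m^{-1/4}/16$, define
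$$L_m=\frac{\big(\max_{j\le m}\mathbb P_mf_{g_j}-\zeta_m^2/\lambda_m\big)_+}{1+8\lambda_m},\qquad\hat\Delta_m=\frac{L_m}{\overline{\mathsf{se}}_{m\mid m}}.$$
The test rejects report $m$ if $\hat\Delta_m>\delta$.

**Theorem 3.1.** *The following hold for every law and learner.*

1. *On $\mathcal E_m$, $\hat\Delta_m\le\Delta_m$. Hence, with probability at least $1-\alpha^\dagger$ no rejection is false, and almost surely only finitely many are.*
2. *Suppose the learner is among the first $m$ library members. On $\bigcap_{l\ge m}\mathcal E_l$, for every $J\ge1$,*
$$\mathsf{Bias}_m\le\{1+O(m^{-1/4})\}\Big\{\mathsf{Bias}_{m_{(J)}}+\sum_{j<J}L_{m_{(j)}}\Big\}+O(m^{-3/4}\log^2m).\tag{3.1}$$
*The implied constants depend only on $\kappa$ and $\alpha^\dagger$.*
3. *If the learner is in the library and $\sigma(\theta)>0$, then almost surely*
$$(1-r)\limsup_m\Delta_m\le\limsup_m\hat\Delta_m\le\limsup_m\Delta_m.$$
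*In particular, the test is $1/(1-r)$-complete.*

*Proof.* On $\mathcal E_m$, the upper bound in (2.3) gives
$$\mathbb P_mf_{g_j}-\zeta_m^2/\lambda_m\le(1+8\lambda_m)\mathsf{Bias}_m-(1-8\lambda_m)B_{g_j}.$$
So $L_m\le\mathsf{Bias}_m$, and part 1 follows from (2.4).

The lower bound in (2.3) gives, for each $j\le m$,
$$\mathsf{Bias}_m\le\frac{1+8\lambda_m}{1-8\lambda_m}\big\{L_m+B_{g_j}+2\zeta_m^2/\lambda_m\big\}.\tag{3.2}$$
When $j$ is the position of the analyst's learner, $B_{g_j}=\mathsf{Bias}_{m^+}$. Iterate (3.2) along $m_{(0)},m_{(1)},\dots$. This sequence grows geometrically, so the leading factors have product $1+O(m^{-1/4})$ and the last terms have sum $O(m^{-3/4}\log^2m)$. This proves part 2.

In part 3, the second inequality follows from part 1. For the first, we may assume $D=\limsup\hat\Delta_m<\infty$. Then $L_m\to0$, and (3.2) gives $\limsup\mathsf{Bias}_m\le\|g-p\|^2$ for every step function $g$ in the library. Hence $\mathsf{Bias}_m\to0$. It follows that $\sigma_m\to\sigma(\theta)$ and
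$$\overline{\mathsf{se}}_{m\mid m}\sim\mathsf{se}_m\sim\sigma(\theta)\{(\kappa-1)m\}^{-1/2}.$$
Let $J\to\infty$ in (3.1) and apply (2.1). The result is $\mathsf{Bias}_m\le\{D/(1-r)+o(1)\}\mathsf{se}_m$. ∎

Inequality (3.1) is uniform over laws and learners. It says that whatever bias the learner removes between two sample sizes is certified along the way. For regular learning curves, rejections are therefore frequent.

**Corollary 3.2.** *Let the learner be in the library and let $0<a<1/2$. Almost surely the following hold.*

1. *If $\mathsf{Bias}_m\asymp m^{-a}$, then for some $K$ every interval $[m,Km]$ with $m$ large contains a rejected report.*
2. *If $\mathsf{Bias}_m\sim cm^{-a}$ with $c>0$, every sufficiently late report is rejected.*

*Proof.* In the first case, fix $J$ with $\mathsf{Bias}_{m_{(J)}}\le\mathsf{Bias}_m/2$ for large $m$. In the second, take $J=1$. Then (3.1) gives $\sum_{j<J}L_{m_{(j)}}\gtrsim m^{-a}$, whereas $L_l=O(l^{-1/2})$ for reports $l$ that are not rejected. ∎

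**Remark 3.3.** A fixed basis gives no such guarantee. Let $X$ be uniform on $[0,1]$, let $z_1,z_2,\dots$ be the Walsh basis, and take $p=\frac12+\frac14\sum_{j\ge1}j^{-2}z_{2^j}$. Let $\hat p_m$ keep the terms with $2^j\le m^2$. Then $\Delta_m\to\infty$. Yet LMR's projected bias is zero for every $k\le m^2$, which covers their range $k=o(n^2)$.

**Remark 3.4.** The test sees only the data and the fitted function $\hat p_m$. It need not know which library member the analyst used. There are countably many computer programs, so in principle one test serves against all of them.

## 4. Tests for the expected conditional covariance and the ATE

### 4.1. Conflicts between reports

The bias now has unknown sign. However, $\psi$ cancels from the difference
$$\mathsf{Bias}_l-\mathsf{Bias}_m=P(\varphi_l-\varphi_m).$$
This section uses only that identity and the bound $|\varphi_m|\le M$, so it applies to all three parameters.

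For $m_0\le l<m$ or $l=m^+$, we say that *$l$ conflicts with $m$* if
$$|\mathbb P_m(\varphi_l-\varphi_m)|>\mathrm{rad}_m(\varphi_l-\varphi_m)+\delta\,(\overline{\mathsf{se}}_{l\mid m}+\overline{\mathsf{se}}_{m\mid m}).$$
This can be checked when report $m$ appears.

**Lemma 4.1.** *On $\mathcal E_m$, if $l$ conflicts with $m$, then at least one of the two reports is invalid. If it does not, then*
$$|\mathsf{Bias}_l-\mathsf{Bias}_m|\le2\,\mathrm{rad}_m(\varphi_l-\varphi_m)+\delta\,(\overline{\mathsf{se}}_{l\mid m}+\overline{\mathsf{se}}_{m\mid m}).\tag{4.1}$$

*Proof.* By (2.2), a conflict implies $|\mathsf{Bias}_l-\mathsf{Bias}_m|>\delta(\mathsf{se}_l+\mathsf{se}_m)$. The triangle inequality and (2.2) give (4.1). ∎

One data set and one refit thus give a test of the analyst's asymptotic claim, without faithfulness.

**Corollary 4.2.** *If $\Delta_m\to0$ in probability, the probability that $m^+$ conflicts with $m$ tends to $0$. If $m^a\mathsf{Bias}_m\to c\ne0$ in probability for some $0<a<1/2$, it tends to $1$.*

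*Proof.* The probability is at most $\Pr(\Delta_m>\delta)+\Pr(\Delta_{m^+}>\delta)+\alpha^\dagger/m^2$. In the second case, take $l=m^+$ in (4.1). Its left side is $\{|c|(1-\kappa^{-a})+o_P(1)\}m^{-a}$, while its right side is $O(\zeta_m)=o(m^{-a})$. ∎

This is compatible with the impossibility statement of Liu, Mukherjee and Robins (2024), whose tests treat one fit as given. A conflict involves two fits and does not say which is at fault. We next show how to reject individual reports.

### 4.2. Persistent failure: a randomized test

For each $v\ge1$, form a list that starts with report $m_0+v-1$. Append a later report $m$ whenever every current member conflicts with $m$. Independently of the data, draw $U_v$ uniformly from $\{1,\dots,\lceil4v^2/\alpha^\dagger\rceil\}$. Reject a report when it becomes the $U_v$th member of list $v$, for some $v$.

This test uses the analyst's past and present fits. It does no refitting.

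**Theorem 4.3.** *The following hold for every law and learner.*

1. *With probability at least $1-\alpha^\dagger$ no rejection is false, and almost surely only finitely many are.*
2. *Almost surely, if $\liminf_m|\mathsf{Bias}_m|=0$ and all sufficiently late reports are invalid, there are infinitely many rejections.*

*Proof.* If $\mathcal E_m$ holds from the start of list $v$ onward, the list has at most one valid member, by Lemma 4.1. The position of that member depends only on the data. So the probability that these events hold and list $v$ causes a false rejection is at most $\alpha^\dagger/(4v^2)$. These bounds sum to less than $\alpha^\dagger/2$, and each list causes at most one rejection. Part 1 follows from (2.4) and the Borel–Cantelli lemma.

For part 2, let $m\to\infty$ along a subsequence on which $\mathsf{Bias}_m\to0$. For a fixed invalid report $l$, the left side of (4.1) tends to $|\mathsf{Bias}_l|$. The right side tends to $\delta\,\mathsf{se}_l$, which is smaller. Thus $l$ conflicts with all late members of the subsequence.

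A finite list of invalid reports is therefore always extended. For all large $v$, list $v$ is infinite and causes a rejection of a report with index at least $v$. ∎

### 4.3. Recurrent failure: rejecting in pairs

When invalid reports are interspersed with valid ones, a list may stop growing. We then use the refit.

At report $m$, check whether $m^+$ conflicts with $m$. If it does, reject report $m$ now, reject report $m^+$ when it appears, and resume checking at $m^++1$. Otherwise continue to $m+1$.

**Theorem 4.4.**

1. *For every law and learner, with probability at least $1-\alpha^\dagger$, for all $k$ at most $(k+1)/2$ of the first $k$ rejections are false. The error rate is at most $1/2$.*
2. *Under Condition L, the test is $(1+r)/(1-r)$-complete.*

*Proof.* The rejections come in consecutive pairs $(m,m^+)$. On $\mathcal E_m$ at most one member of the pair is false. Part 1 follows from (2.4).

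For part 2, suppose there are finitely many rejections. Then (4.1) holds with $l=m^+$ for all large $m$. Condition L and (2.2) give
$$\mathrm{rad}_m(\varphi_{m^+}-\varphi_m)=o(1/\log m)\,\zeta_m+O(\zeta_m^2)=o(m^{-1/2}).$$
They also give $\mathsf{se}_m\sim\mathrm{sd}(\varphi_*)\{(\kappa-1)m\}^{-1/2}$, $\overline{\mathsf{se}}_{m\mid m}\sim\mathsf{se}_m$ and $\overline{\mathsf{se}}_{m^+\mid m}\sim r\,\mathsf{se}_m$. Therefore
$$|\mathsf{Bias}_m-\mathsf{Bias}_{m^+}|\le\{\delta(1+r)+o(1)\}\,\mathsf{se}_m.$$
Sum this along $m_{(0)},m_{(1)},\dots$. Since $\mathsf{Bias}_m\to0$, (2.1) yields $\limsup\Delta_m\le\delta(1+r)/(1-r)$. ∎

## 5. Optimality of the constants

Let $C^*=1/(1-r)$ for the variance and $C^*=(1+r)/(1-r)$ for the other two parameters.

**Theorem 5.1.** *Consider either of the following cases.*

1. *The parameter is any of the three, $C<C^*$ and $\phi^*=1$.*
2. *The parameter is the covariance or the ATE, $C<\infty$ and $\phi^*=1/2$.*

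*There are a learner and a distribution $\Pi$ on laws with the following properties. Each law has $X$ uniform on $[0,1]$ and $1/4\le p\le5/8$, and satisfies Condition L with $\varphi_*$ the true score. When the law is drawn from $\Pi$, almost surely $\limsup\Delta_m>C\delta$, and every skeptic satisfies*
$$\liminf_{k\to\infty}\Pr(\mathcal I,\ \text{the $k$th rejection is false})\ge\phi^*\Pr(\mathcal I).\tag{5.1}$$
*Consequently, a skeptic with error rate below $\phi^*$ almost surely rejects only finitely often.*

The skeptic here may know the learner, $\Pi$ and the law of $X$. The last assertion follows from (5.1) by averaging over $k$ and applying the reverse Fatou lemma, which gives $E[1_{\mathcal I}\limsup\mathsf{FDP}_k]\ge\phi^*\Pr(\mathcal I)$.

### 5.1. Bias that is released at prescribed times

Fix $\gamma>1$. Take countably many disjoint intervals $I_j\subset[0,1]$, called *blocks*. Block $j$ has length $w_j$ and a *release time* $t_j\ge1$. We require, for some $c_0>0$,
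$$w_j\ge c_0t_j^{-1/2},\qquad W=\sum_jw_j\le\tfrac12.$$
Outside the blocks, $A$ and $Y$ are independent Bernoulli$(1/4)$ variables.

Put $\iota=\frac38\log\frac32+\frac18\log\frac12>0$ and $d_j=\lceil\iota w_jt_j/\log2\rceil$. Divide $I_j$ into equal cells indexed by $u\in\{0,1\}^{d_j}$. The block has a *state* $s_j\in\{-1,0,1\}$ and a nonzero *key* $\omega_j\in\{0,1\}^{d_j}$. For the variance we use only the states $0$ and $1$.

Write $\chi_\omega(u)=(-1)^{\omega\cdot u}$, $\tilde A=2A-1$ and $\tilde Y=2Y-1$. In cell $u$ of block $j$, let
$$P_\theta(\tilde A=\tilde a,\tilde Y=\tilde y\mid X)=\tfrac14\big\{1+\tfrac14\chi_{\omega_j}(u)\,(|s_j|\tilde a+s_j\tilde y)\big\}.\tag{5.2}$$

At report $m$, call block $j$ *learned* if $m\ge\gamma t_j$, and *hidden* if $N_m\le t_j/\gamma$. Let $\sigma_0>0$ be the standard deviation of the true score when there are no blocks.

**Lemma 5.2.** *There is a learner, not depending on the states or keys, for which the following hold.*

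1. *Uniformly in $m$, the data, the states and the keys, $\sigma_m^2=\sigma_0^2+O(W)$.*
2. *For all states and keys, almost surely for all large $m$,*
$$\mathsf{Bias}_m=\beta\sum_{j\text{ not learned}}s_jw_j,\qquad\|\varphi_m-\varphi_*\|^2=O\Big(\sum_{j\text{ not learned}}w_j\Big).$$
*Here $\beta=1/64$ for the variance and covariance, and $\beta=1/15$ for the ATE.*
3. *Let the keys be independent and uniform. For any states, setting the states of all hidden blocks to zero changes the law of $O_1,\dots,O_{N_m}$, averaged over keys, by at most $\epsilon_m$ in total variation. The $\epsilon_m$ do not depend on the states, and $\sum_m\epsilon_m<\infty$.*

The proof is in the Appendix. From now on the keys are independent and uniform, and the states are random and independent of the keys.

**Lemma 5.3.** *Let the event $G_m$ and the $\sigma$-field $\mathcal V_m$ be determined by the states. Suppose that, for large $m$, the state of every block that is not hidden is $\mathcal V_m$-measurable. Suppose also that, almost surely,*

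- *for all large $m$, $G_m$ implies that report $m$ is valid;*
- *$\pi_m=\Pr(G_m\mid\mathcal V_m)$ satisfies $\liminf\pi_m\ge\phi^*$.*

*Then every skeptic satisfies (5.1).*

*Proof.* Let $\tau_k\ge k$ be the index of the $k$th rejected report. The event $\{\tau_k=m\}$ depends only on $O_1,\dots,O_{N_m}$ and the skeptic's randomization.

If those observations were generated with the hidden states set to zero, they would be conditionally independent of the states given $\mathcal V_m$. The variable $1\{\tau_k=m\}(1_{G_m}-\pi_m)$ would then have mean zero. By Lemma 5.2(3), its actual mean is at least $-2\epsilon_m$. Summing over $m$ gives, for large $k$,
$$\Pr(\tau_k<\infty,\ G_{\tau_k})\ge E\big[1\{\tau_k<\infty\}\pi_{\tau_k}\big]-2\sum_{m\ge k}\epsilon_m.$$
By Fatou's lemma, the right side has limit inferior at least $\phi^*\Pr(\mathcal I)$.

Now $\Pr(\tau_k<\infty)\to\Pr(\mathcal I)$. Also, the probability that $G_m$ holds for some invalid report $m\ge k$ tends to zero. Together these give (5.1). ∎

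### 5.2. Proof of Theorem 5.1

We arrange the blocks in finite *episodes* $v=1,2,\dots$. Episode $v$ has release times $t_{v,1}<t_{v,2}<\cdots$, proportional to a starting time $T_v$. Its states encode a variable $R_v$, and the $R_v$ are independent.

The *position* of report $m$ is the first pair $(v,i)$ with $m<\gamma t_{v,i}$. In both constructions, letting $T_1$ be large and $T_v$ increase fast enough ensures the following.

- $W$ is as small as we wish, and each episode is fully learned before the next starting time.
- At a report in episode $v$, all blocks of later episodes are hidden and have total length $o(m^{-1/2})$.
- The blocks not learned at report $m$ have total length $O(m^{-1/5})$.

By Lemma 5.2, the first and third properties give Condition L.

**Case 1: a drift that is always likely to stop.** Put $\eta=0$ for the variance and $\eta=(1-r)/(1+r)$ otherwise. In both cases
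$$\max_{r\le x\le1}|1-(1+\eta)x|=1/C^*.$$
Fix $\mu\in(C\delta,C^*\delta)$. For an integer $\ell$, let $\gamma=\kappa^{1/\ell}$ and $q=\gamma^{-1/2}$, so that $q^\ell=r$. Choose $\ell$, and then an integer $J$, so large that
$$q^{-2}\mu\max_{rq^3\le x\le1}|1-(1+\eta)x|<\delta,\qquad q\mu(1-2q^J)>C\delta.\tag{5.3}$$

Let $R_v\in\{0,\dots,J\}$ satisfy $\Pr(R_v\ge j)=v^{-j/J}$ for $0\le j\le J$. Put
$$t_{v,j}=T_v\gamma^j,\qquad w_{v,j}=\frac{(1-q)\mu\sigma_0}{\beta\sqrt{\kappa-1}}\;t_{v,j}^{-1/2},\qquad1\le j\le J+1.$$
At time $t_{v,j}$ release a block of length $w_{v,j}$ and state $1\{j\le R_v\}$. If $\eta>0$, also release a block of length $\eta w_{v,j}/(1-q)$ and state $-1\{j=R_v+1\}$. Take $W$ small enough that $q\le\sigma_m/\sigma_0\le1/q$.

Consider a report at position $(v,i)$. If $i>R_v+1$, then $\Delta_m=o(1)$. Otherwise, Lemma 5.2(2) and summation of a geometric series give
$$\Delta_m=\mu\,\frac{\sigma_0}{\sigma_m}\Big(\frac m{t_{v,i}}\Big)^{1/2}\big|1-(1+\eta)q^{R_v+1-i}\big|+o(1).\tag{5.4}$$

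Since $\Pr(R_v=J)=1/v$, almost surely $R_v=J$ infinitely often. In those episodes, report $m=\lceil t_{v,1}\rceil$ has $\Delta_m\ge q\mu(1-2q^J)-o(1)$. By (5.3), $\limsup\Delta_m>C\delta$.

For large $m$ we have $N_m\le\gamma\kappa m<\gamma^{\ell+2}t_{v,i}$. So the blocks of episode $v$ with index at least $i+\ell+3$ are hidden. Define
$$G_m=\{R_v\le i+\ell+2\},\qquad\mathcal V_m=\sigma\big(R_1,\dots,R_{v-1},\min\{R_v,i+\ell+2\}\big).$$
Then $\pi_m\ge1-v^{-1/J}\to1$.

On $G_m$, either $i>R_v+1$ or $q^{R_v+1-i}\in[rq^3,1]$. Also $(m/t_{v,i})^{1/2}<1/q$. By (5.3) and (5.4), $G_m$ implies validity for all large $m$. Lemma 5.3 applies with $\phi^*=1$.

**Case 2: an oscillation that stops at an unpredictable time.** Let $\gamma=2$, and let $R_v$ be uniform on $\{1,\dots,v^3\}$. For $1\le j\le v^3$, release at time $t_{v,j}=T_v(8\kappa)^j$ a block of length $vT_v^{-1/2}$ and state $(-1)^j1\{j\le R_v\}$. At position $(v,i)$,
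$$\mathsf{Bias}_m=\beta vT_v^{-1/2}\sum_{j=i}^{R_v}(-1)^j+o(m^{-1/2}).$$
Report $m=\lceil t_{v,R_v}\rceil$ has position $(v,R_v)$, so $\Delta_m\gtrsim v$. Hence $\limsup\Delta_m=\infty$.

At position $(v,i)$ we have $N_m\le2\kappa m<4\kappa t_{v,i}$, so all blocks after $(v,i)$ are hidden. Define
$$G_m=\{R_v<i\}\cup\{R_v-i\text{ is odd}\},\qquad\mathcal V_m=\sigma\big(R_1,\dots,R_{v-1},\min\{R_v,i\}\big).$$
On $G_m$ the alternating sum vanishes, so the report is valid when $m$ is large.

If $R_v<i$, then $\pi_m=1$. Otherwise $R_v$ is conditionally uniform on $\{i,\dots,v^3\}$, and
$$\pi_m\ge\frac12-\frac1{2(v^3-i+1)}.$$
Since $\Pr(R_v>v^3-v)=v^{-2}$, almost surely $R_v\le v^3-v$ for all large $v$. In the second case this forces $v^3-i+1>v$. Thus $\liminf\pi_m\ge1/2$, and Lemma 5.3 applies with $\phi^*=1/2$. ∎

## 6. Concluding remarks

At a fixed law, the parameters inside and outside the monotone bias class studied here can all be falsified. They differ in the threshold at which recurrent failure must be detected, and in whether the failing report can be identified. Several questions remain open.

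- The learner in Section 5 is artificial. Particular learners, such as linear smoothers, may admit constants closer to one.
- We do not know the weakest rate that can replace the logarithm in Condition L.
- Like LMR, we study coverage conditional on a training sample. Our results do not bound the unconditional coverage of a cross-fitted interval.

## Appendix. Proof of Lemma 5.2

Constants $c,c'>0$ depend only on $\gamma$ and $c_0$, and may change between displays. Block $j$ has $K_j=2^{d_j}-1$ keys, so
$$\tfrac12e^{\iota w_jt_j}\le K_j\le2e^{\iota w_jt_j}.$$

For a key $\omega$ and $s=\pm1$, the likelihood ratio of $N$ observations against state zero is
$$\Lambda_{\omega,s}=\prod_{i\le N:\,X_i\in I_j}\big\{1+\tfrac14\chi_\omega(u_i)(\tilde A_i+s\tilde Y_i)\big\},$$
where $u_i$ is the cell of $X_i$. When $(\omega,s)$ is the true pair, a factor equals $3/2$, $1$ or $1/2$ with probabilities $3/8$, $1/2$ and $1/8$.

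Under the true pair, $\log\Lambda_{\omega,s}$ is therefore a sum of $N$ i.i.d. terms bounded by one, with mean $\iota w_j$ and second moment at most $w_j$. For every $T\ge N$ and $\varepsilon>0$, Bernstein's inequality gives
$$\Pr\big(|\log\Lambda_{\omega,s}-\iota w_jN|\ge\varepsilon w_jT\big)\le2e^{-c_\varepsilon w_jT}.\tag{A.1}$$

**The learner.** Outside the blocks it returns the true regression functions. On blocks that are not learned it returns $1/2$ for each of them.

On a learned block it looks for a unique pair with $\Lambda_{\omega,s}\ge\exp(\iota w_jm/\sqrt\gamma)$, using $N=m$. If there is one, it returns the regression functions of that pair. Otherwise it returns $1/2$.

The score is bounded by an absolute constant and is the true score outside a set of probability $W$. This proves part 1.

**Part 2.** By (A.1), a true pair with $s\ne0$ misses the threshold with probability at most $2e^{-cw_jm}$.

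Under state zero, the functions $\chi_\omega(u)(\tilde A+s\tilde Y)$ have mean zero and are orthogonal for distinct pairs $(\omega,s)$. So every incorrect pair has $E\Lambda_{\omega,s}=1$ under the true law. By Markov's inequality and $t_j\le m/\gamma$, some incorrect pair passes with probability at most
$$2K_j\exp(-\iota w_jm/\sqrt\gamma)\le4e^{-cw_jm}.$$

A learned block has $w_j\ge c_0m^{-1/2}$, so there are at most $\sqrt m/c_0$ of them. The probability of any error at report $m$ is at most $c'\sqrt m\,e^{-c\sqrt m}$, which is summable. Almost surely, the fits are therefore exact on all learned blocks for all large $m$. This gives the bound on $\|\varphi_m-\varphi_*\|$.

A block with state zero contributes no bias. On a block with state $s=\pm1$, (5.2) gives, with $\chi=\chi_{\omega_j}(u)$,
$$p=\frac12+\frac\chi8,\qquad b=\frac12+\frac{s\chi}8,\qquad b_1-b_0=\frac{s\chi}{8+2\chi}-\frac{s\chi}{8-2\chi}=-\frac s{15}.$$
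With all fits equal to $1/2$, the conditional bias is $(p-\frac12)^2=1/64$ for the variance and $(p-\frac12)(b-\frac12)=s/64$ for the covariance. The ATE score is $\tilde A\tilde Y$, which has conditional mean zero, so its conditional bias is $s/15$. Summing over blocks proves part 2.

**Part 3.** Fix a hidden block $j$ with state $s\ne0$, and fix all other states and keys. Take $N=N_m\le t_j/\gamma$. Let $Q$ be the law of the $N$ observations when $s_j$ is replaced by zero. Averaged over $\omega_j$, the actual law has density $\bar\Lambda=K_j^{-1}\sum_\omega\Lambda_{\omega,s}$ with respect to $Q$.

Let $\mathcal H$ be generated by the variables $A_i$, $Y_i$ and $1\{X_i\in I_j\}$. Under $Q$ and given $\mathcal H$, the cells $u_i$ are independent and uniform. For distinct nonzero keys, $\chi_\omega(u_i)$ and $\chi_{\omega'}(u_i)$ are independent fair signs. Hence, given $\mathcal H$, the $\Lambda_{\omega,s}$ are pairwise independent with mean one.

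Put $H=\exp(\iota w_jt_j/\sqrt\gamma)$, and split each $\Lambda_{\omega,s}$ according to whether it exceeds $H$. The parts not exceeding $H$ have conditional second moment at most $H$, so their average has conditional variance at most $H/K_j$. Centering the two parts separately gives
$$E_Q|\bar\Lambda-1|\le(H/K_j)^{1/2}+2\max_\omega E_Q\big[\Lambda_{\omega,s}1\{\Lambda_{\omega,s}>H\}\big].$$
The last expectation is the probability that $\Lambda_{\omega,s}>H$ when $(\omega,s)$ is the true pair. By (A.1) with $T=t_j$, the whole bound is at most $c'e^{-cw_jt_j}$, and hence at most $c'e^{-c\sqrt{t_j}}$.

Now set the hidden states to zero one at a time. The total length of the remaining blocks tends to zero, so the triangle inequality allows us to take $\epsilon_m=\sum_{j\text{ hidden}}c'e^{-c\sqrt{t_j}}$. Block $j$ is hidden for at most $t_j$ reports. Therefore
$$\sum_m\epsilon_m\le c'\sum_jt_je^{-c\sqrt{t_j}}\lesssim\sum_jt_j^{-1/2}\le W/c_0<\infty.\qquad∎$$
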